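# On the Exact Limit of Temporal Perturbation for Black-box Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu and Thai showed that perturbing features and deleting edges cannot reveal which nodes of a Temporal Graph Neural Network (TGNN) hold its memory. They suggested that perturbations varying in time might succeed. We determine how far their impossibility result extends, for a class containing linear, sigmoid, tanh, GRU and LSTM graph networks. The target of explanation is the model's behavior when node memories are replaced, at $k$ time steps, by memories from other runs. We prove that black-box responses determine this behavior if and only if the edge weights may take infinitely many values and may be switched at least $k$ times. The positive direction holds for all sizes and weights, and it has a local form for ReLU networks. For linear TGNNs we also find the exact query complexity and the exact minimax error under noise, which grows exponentially with time. For example, two 12-step models can keep their memory at different nodes while their responses to all bounded perturbations differ by less than $10^{-7}$.

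## 1 Introduction

A TGNN passes messages along edges and carries a memory at each node from one time step to the next. Anyone with access to its internals can test the role of a memory by overwriting it with its value from another run. This is called an *interchange intervention*, or activation patching. A black-box explainer can only change the inputs and observe the output.

Vu and Thai (2022) proved that this restriction matters. They built two TGNNs that aggregate over time at different nodes, yet agree under all bounded feature perturbations and edge deletions. In their proof, a deleted edge is absent at every time step. Their closing discussion proposes temporal perturbation as a possible remedy.

We ask which temporal perturbations the impossibility survives. Two resources decide the answer: the set of weights that the explainer may put on an edge, and the number of times it may switch the weighted graph during a run. On every connected graph with at least three nodes, we show:

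- With $k-1$ switches, interchanges at $k$ time steps cannot be identified, whatever weights and features are allowed (Theorem 1).
- With finitely many edge weights, even the nodes that carry memory cannot be identified, whatever the number of switches (Theorem 2).
- Neither bound can be improved. Infinitely many weights and $k$ switches determine **every** interchange at the $k$ switching times (Theorem 3). For networks with ReLU gates, this holds near almost every input (Theorem 4).
- For linear TGNNs with $L$ layers and $T$ steps, let $m=\min(t,T-t)$. Evaluating a basic interchange at time $t$ takes exactly $mL+1$ queries. The smallest achievable noise amplification is exactly $C_L(3)^m$, where $C_L$ is the Chebyshev polynomial (Theorem 5).

Theorem 3 is the main technical result. Its explainer uses one weight for both directions of an edge and for all layers of a time step. The memory configurations whose effects it determines may never occur on any input. The reason this is possible is that the edges of a walk, counted modulo 2, determine one endpoint from the other. A transcendence argument shows that sigmoid gates cannot erase this information.

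Sects. 2 and 3 cover earlier work and definitions, and Sect. 4 specifies the target of explanation. Sects. 5 and 6 give the two impossibility results, and Sect. 7 proves their converse. Sect. 8 treats queries and noise. Sect. 9 discusses the hypotheses. The lemmas are proved in the appendix.

## 2 Related Works

The closest result is Theorem 3 of Vu and Thai (2022). Our lower bounds follow their *Unidentifiable Proof* scheme, which exhibits two models with equal responses and different internal behavior. The construction in Sect. 5 iterates their contrast between storing before and after a transmission. Table 1 compares the results.

**Table 1: Perturbation classes and the scope of each result.**

| Edge weights | Switches | Conclusion | Source |
|---|---|---|---|
| $\{0,1\}$ | none | memory nodes are not identified | Vu and Thai |
| arbitrary | $k-1$ | interchanges at $k$ times are not identified | Sect. 5 |
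| any finite set | unlimited | memory nodes are not identified | Sect. 6 |
| any infinite set | $k$ | all interchanges at $k$ times are identified | Sect. 7 |
| $[0,1]$, noisy output | unlimited | exact exponential error | Sect. 8 |

Real-valued edge masks are used by GNNExplainer (Ying et al. 2019). Expansions of a GNN over walks appear in Schnake et al. (2022) and He et al. (2025). Recent TGNN explainers trace attributions through the memories of a model whose internals are available (Liu et al. 2026; Xiong et al. 2026). We take interchange interventions and their recursive form from Geiger et al. (2021, 2023).

Fefferman (1994) showed that a generic tanh network is determined by its function. Vlačić and Bölcskei (2021) removed the genericity assumptions for reduced networks. Those networks have no product gates, and the results do not assign neurons to the nodes of an input graph.

We borrow four tools. The transcendence input is the theorem of Ax (1971), and the idea that identities between nested exponentials hold for formal reasons goes back to van den Dries (1984) and Henson and Rubel (1984). The sign change in Sect. 8 is the switching operation of signed graphs (Zaslavsky 1982). The optimality of Chebyshev polynomials for extrapolation is classical (Rivlin 1990). The dimension count in Corollary 2 follows Sontag (2002) and Amir et al. (2023).

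## 3 Preliminaries

**Notation.** Let $G=(V,E)$ be a connected simple graph with at least three nodes, and let $r$ be the node whose prediction is explained. At each step $t=1,\dots,T$, the model receives node features $X^{(t)}$ and a *mask* $a^{(t)}\in[0,1]^E$. The all-ones mask gives the unperturbed graph.

Let $A(a)$ be the symmetric weighted adjacency matrix. Messages are weighted by a matrix $S(a)$, under one of two fixed rules:

- The *plain* rule is $S(a)=A(a)$.
- The *normalized* rule is $S(a)=D^{-1/2}(I+A(a))D^{-1/2}$, where $D$ is diagonal with entries $d_u=1+\sum_w a_{uw}$.

All results outside Sect. 8 hold for both rules.

**Temporal Graph Neural Networks.** A TGNN $\Phi$ is a finite acyclic circuit. Each gate sits at a node $u$ and a time $t$, and its real value is called a *signal*. The gate types are:

- *Input:* a feature of $u$ at time $t$.
- *Affine:* an affine combination of signals at $(u,t)$, possibly a constant.
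- *Message:* $S_{uw}(a^{(t)})\,z$, for a signal $z$ at $(w,t)$.
- *Store:* a copy of a signal at $(u,t-1)$.
- *Sigmoid or ReLU:* $\sigma(z)=e^z/(1+e^z)$ or $\max(z,0)$, for a signal $z$ at $(u,t)$.
- *Product:* the product of two signals at $(u,t)$.

We impose one condition, the **product rule**: every path from a message gate to a product gate passes through a sigmoid gate.

The *response* is a designated signal at $(r,T)$. The *memory* $H_u^{(t)}$ is the vector of signals copied from $(u,t)$ to $(u,t+1)$. A TGNN is *smooth* if it has no ReLU gates. It is *linear* if it uses only inputs, messages, stores and linear combinations. It has *$L$ layers* if each path meets at most $L$ message gates per step.

Since $\tanh z=2\sigma(2z)-1$, tanh units are available. Graph GRUs and LSTMs built on $S$, such as T-GCN (Zhao et al. 2020), obey the product rule, because their graph convolutions feed sigmoid or tanh units. ReLU gates provide max aggregation and the operations used in the constructions of Vu and Thai.

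Coefficients may depend on the node and the time. Time dependence is not essential to our linear counterexamples, which read only $X^{(1)}$. To remove it, keep one memory bank for each age $1,\dots,T$, apply the map of step $s$ at age $s$, and read the response at age $T$.

**The Class of Explainers.** A mask sequence *switches* at $t$ if $a^{(t)}\ne a^{(t+1)}$. Let $\Lambda\subseteq[0,1]$ contain $1$. An explainer of class $\mathcal G(\Lambda,k)$ may query arbitrary features with masks in $\Lambda^E$. Each query has at most $k$ switches, at times of the explainer's choice. The Node-and-Edge-perturbation class of Vu and Thai is $\mathcal G(\{0,1\},0)$.

## 4 Unidentifiable Proof for Node Memories

### 4.1 The Interchange Experiments

Fix times $J=\{t_1<\dots<t_k\}\subseteq\{1,\dots,T-1\}$, and put $t_0=0$ and $t_{k+1}=T$. *Phase $i$* consists of the steps $t_i<t\le t_{i+1}$. An input for a phase consists of its features and one mask, used throughout the phase. Let $\Omega_J$ be the set of ordinary inputs, with one input for each phase.

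We define experiments recursively.

- A level-0 experiment is an input for phase 0.
- A level-$i$ experiment $\varepsilon$ consists of an input for phase $i$ and, for each node $v$, a level-$(i-1)$ experiment $\varepsilon|v$. To evaluate it, give each node $v$ the memory $H_v^{(t_i)}$ produced by $\varepsilon|v$, and then run phase $i$.

Thus a signal $z$ in phase $i$ has a value $z(\varepsilon)$ on every level-$i$ experiment. A *$J$-experiment* is one of level $k$, and we call $k$ its *order*. Each $\omega\in\Omega_J$ gives a *diagonal* experiment, in which all histories are those of $\omega$. The usual patch of one memory is a $\{t\}$-experiment in which one node has a different history from the others.

### 4.2 The Target of Explanation

Node $v$ *carries memory at time $t$* if two $\{t\}$-experiments that differ only in $\varepsilon|v$ have different responses. Write $M_t(\Phi)$ for the set of these nodes.

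Similarly, $u$ at time $t$ *acts through* $v$ at time $t+1$ if changing only $\varepsilon|v|u$ changes the response to some $\{t,t+1\}$-experiment. These two notions are interventional counterparts of the temporal part of Vu and Thai's Transparent Model.

A class of explainers *identifies order $k$* if, for every $T$, any two smooth TGNNs that agree on its queries also agree on all experiments of order at most $k$.

## 5 Unidentifiable Proof for Few Switches

**The Models.** Let $T=2k$. Write $S_t=S(a^{(t)})$, and let $X\in\mathbb R^V$ be the first feature at time 1. Both models maintain vectors $p,q\in\mathbb R^V$, starting from $(p,q)=(X,0)$.

At step $2i-1$ they store the four vectors
$$p'=S_{2i-1}p,\qquad q'=S_{2i-1}q,\qquad p,\qquad q.$$
At step $2i$ they update
$$(p,q)\leftarrow(p'+S_{2i}q,\; q'+S_{2i}p).$$
The response of $\Phi_1$ is the final $p_r$, and that of $\Phi_2$ is the final $q_r$. Both models are linear, have one layer, and use the same weights at all nodes.

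**Unidentifiable Proof.**

**Theorem 1.** *For every $k\ge1$, these models agree on all features and all mask sequences with at most $k-1$ switches. They disagree on an experiment of order $k$ that uses only the unperturbed graph.*

*Proof.* Steps $2i-1$ and $2i$ multiply $p-q$ by $S_{2i-1}-S_{2i}$. With at most $k-1$ switches, one of these $k$ factors is zero.

Now take $J=\{1,3,\dots,2k-1\}$ and all masks equal to one, with message matrix $S$. At each time in $J$, let $r$ keep its memory. Give every other node its memory from the run with zero features, which is zero. This multiplies each stored vector by $\Pi=e_re_r^\top$. The difference of the responses is therefore
$$e_r^\top W^kX,\qquad W=\Pi S-S\Pi .$$

The matrix $W$ is real and skew-symmetric, so $\ker W^k=\ker W$. Also $We_r=S_{rr}e_r-Se_r\ne0$, because $r$ has a neighbor. Hence $e_r^\top W^k\ne0$, and a suitable $X$ separates the models. ∎

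For $k=1$, we have $M_1(\Phi_1)=\{r\}$, while $M_1(\Phi_2)$ contains every neighbor of $r$. So real-valued static masks and unbounded features do not locate the memory.

## 6 Unidentifiable Proof for Finitely Many Weights

**The Models.** Fix a neighbor $v$ of $r$. Let $x$ be the first feature of $r$ at time 1, and let $s_t=S_{rv}(a^{(t)})$.

Suppose every monomial of a polynomial $f(s_1,\dots,s_T)$ has even total degree. We define a linear *shuttle model* $\Phi[f]$. For each monomial $\prod_t s_t^{n_t}$, a copy of $x$ crosses the edge $rv$ exactly $n_t$ times in step $t$. Between steps, it is stored at its current node. All copies end at $r$, where they are added with the coefficients of $f$.

The response is $x\,f(s_1,\dots,s_T)$. Moreover,
$$\text{a copy is stored at } v \text{ at time } t\iff n_1+\dots+n_t\text{ is odd}.\tag{1}$$

**Unidentifiable Proof.**

**Theorem 2.** *For every finite $\Lambda$, there are linear TGNNs $\Phi_1,\Phi_2$ that agree on all features and all sequences of masks in $\Lambda^E$, with $M_1(\Phi_1)=\{r\}$ and $M_1(\Phi_2)=\{v\}$. They disagree on an experiment of order 1 on the unperturbed graph.*

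*Proof.* Let $Z\subset[0,\infty)$ be the finite set of values of $S_{rv}$ on $\Lambda^E$. Write
$$\prod_{c\in Z}(c-s)=P_0(s)-P_1(s),$$
with $P_0$ even and $P_1$ odd. Then $P_0=P_1$ on $Z$. Since $P_0+P_1=\prod_{c\in Z}(c+s)$, their common value at the unperturbed weight $s>0$ is positive.

Take $T=2$ and
$$\Phi_1=\Phi[P_0(s_1)P_0(s_2)],\qquad \Phi_2=\Phi[P_1(s_1)P_1(s_2)].$$
Their responses agree on the allowed masks. By (1), the first stores only at $r$ and the second only at $v$. Run them on the unperturbed graph with $x=1$, but take the memory of $v$ from the run with $x=0$. The first response is positive and the second is zero. ∎

## 7 Identifiable Proof for Soft Temporal Perturbation

We now show that Theorems 1 and 2 are the only obstructions. Fix $J$ with $|J|=k$, and write $a_l$ for the mask of phase $l$.

**The Parity of a Walk.** Let $R$ be the real algebra of functions of one mask generated by $1$ and the entries of $S$. In subscripts, $e_u$ denotes the unit vector of $u$ in $\mathbb F_2^V$.

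**Lemma 1.** *There is a direct sum decomposition $R=\bigoplus_{g\in\mathbb F_2^V}R_g$ with $1\in R_0$, $R_gR_{g'}\subseteq R_{g+g'}$ and $S_{uw}\in R_{e_u+e_w}$.* (Proof in Appx. A.)

Hence the product of the message weights along any walk from $w$ to $u$ lies in $R_{e_w+e_u}$. Fix a basis $B$ of $R$ that contains $1$ and is a union of bases of the spaces $R_g$. For the plain rule, take the monomials.

**The Independence of Masks and Gates.** In a smooth TGNN, every signal is an analytic function on a connected open neighborhood of $\Omega_J$. For this neighborhood we take real features and edge weights in $(-1/|V|,2)$. Let $z_1,\dots,z_N$ be the arguments of the sigmoid gates, as functions of the ordinary input. Put $\mathcal K=\mathbb C(e^{z_1},\dots,e^{z_N})$.

**Lemma 2.** *In every smooth TGNN:*

1. *The functions $X^\mu\prod_{l=0}^k b_l(a_l)$, where $X^\mu$ ranges over monomials in the features and each $b_l$ ranges over $B$, are linearly independent over $\mathcal K$.*
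2. *If $\zeta_1,\dots,\zeta_p$ are integer combinations of the $z_j$, and no two differ by a constant, then $e^{\zeta_1},\dots,e^{\zeta_p}$ are linearly independent over $\mathbb C$.*

(Proof in Appx. B.)

**The Routes through Memory.** Call $b=(b_0,\dots,b_i)\in B^{i+1}$ a *route to $u$* if there are nodes $v_0,\dots,v_i$ and $v_{i+1}=u$ such that
$$b_l\in R_{e_{v_l}+e_{v_{l+1}}}\qquad(0\le l\le i).$$
By Lemma 1, these nodes are determined by $b$ and $u$, reading backwards from $u$.

A route selects a chain of histories within a level-$i$ experiment $\varepsilon$:
$$\varepsilon^b_i=\varepsilon,\qquad \varepsilon^b_{l-1}=\varepsilon^b_l|v_l .$$
Let $h(b)$ be the first index $l$ with $b_l\ne1$, or $i$ if there is none. Write $a(\varepsilon)$ for the mask in the last phase of $\varepsilon$.

A signal $z$ at node $w$ from an earlier phase is evaluated on a level-$i$ experiment by following the history of $w$:
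$$z(\varepsilon)=z(\varepsilon|w|\cdots|w).\tag{2}$$
This is the value that a chain of store gates at $w$ would deliver. With this convention, let $\mathcal A_{w,i}$ be the set of real polynomials in the input and sigmoid gates at $w$ from phases at most $i$.

**Lemma 3.** *In a smooth TGNN, every signal $z$ at node $u$ in phase $i$ has a finite expansion over routes to $u$,*
$$z(\varepsilon)=\sum_b c_b\big(\varepsilon^b_{h(b)}\big)\prod_{l=0}^i b_l\big(a(\varepsilon^b_l)\big),\qquad c_b\in\mathcal A_{v_0,h(b)},\tag{3}$$
*valid on all level-$i$ experiments. Every gate occurring in a coefficient $c_b$ is $z$ or an ancestor of $z$.* (Proof in Appx. C.)

Terms that use different chains of histories have different routes. By Lemma 2, they cannot cancel each other on ordinary inputs. An induction through the sigmoid gates then gives the key lemma.

**Lemma 4.** *In a smooth TGNN, a signal that vanishes on all diagonal experiments vanishes on all experiments.* (Proof in Appx. D.)

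**Identifiable Proof.**

**Theorem 3.** *Let $\Phi_1,\Phi_2$ be smooth TGNNs of arbitrary sizes and weights, and let $\Lambda\subseteq[0,1]$ be infinite. Suppose they agree for all features in a fixed nonempty open set and all sequences of masks in $\Lambda^E$ that switch only at times in $J$. Then they agree on every $J$-experiment.*

*Proof.* Run the models side by side and subtract their responses. This is a smooth TGNN $\Psi$. On every experiment, its response is the difference of the two responses.

As a function of the ordinary input, this response is analytic. It vanishes on the product of an open box with finitely many copies of $\Lambda$. Each coordinate set has an accumulation point inside the interval of analyticity. The identity theorem, applied one coordinate at a time, shows that the response vanishes on $\Omega_J$. Now apply Lemma 4. ∎

Theorems 1, 2 and 3 together give the exact limit.

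**Corollary 1.** *For $j\ge1$, the class $\mathcal G(\Lambda,k)$ identifies order $j$ if and only if $\Lambda$ is infinite and $k\ge j$.*

In particular, one switch identifies the nodes that carry memory, and two identify which memories act through which. The memory set is also the unique minimal one, and finitely many exact queries suffice to validate a surrogate model.

**Corollary 2.** *Let $\Phi$ be a smooth TGNN.*

1. *Every smooth TGNN that agrees with $\Phi$ on $\Omega_{\{t\}}$ has a nonempty memory at time $t$ at each node of $M_t(\Phi)$. One such TGNN has no other memory at time $t$.*
2. *Fix a smooth architecture with $N$ real parameters as its affine coefficients. Draw $N+1$ inputs independently from a probability density on $\Omega_J$. Almost surely, every model of that architecture that matches $\Phi$ on these inputs matches it on all $J$-experiments.*

(Proof in Appx. E.)

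**Networks with ReLU Gates.** Call $\omega\in\Omega_J$ *regular* for $\Phi$ if each ReLU argument either is nonzero at $\omega$ or vanishes on a neighborhood of $\omega$ in $\Omega_J$.

**Theorem 4.** *For every TGNN, almost every $\omega\in\Omega_J$ is regular. Suppose $\omega$ is regular for two TGNNs, and they agree near $\omega$ in $\Omega_J$. Then they agree on all $J$-experiments sufficiently close to the diagonal experiment of $\omega$.*

*Proof.* Replacing each ReLU by either the identity or zero produces finitely many smooth TGNNs. Discard the zero sets of all their signals that are not identically zero. By analyticity, this removes a null set.

At a remaining point, use the identity exactly where the ReLU argument is positive. In this smooth network, each former ReLU argument is identically zero or has a locally constant nonzero sign. Induction over the gates shows that its signals agree locally with those of the original network. So the point is regular.

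For the second claim, form the difference network $\Psi$, and make the same replacement at $\omega$ to obtain a smooth network $\Psi'$. By regularity, their signals agree near $\omega$ in $\Omega_J$. Hence the response of $\Psi'$ vanishes on a set with nonempty interior. So does each former ReLU argument that is zero at $\omega$. By analyticity and Lemma 4, these signals vanish on all experiments.

The other arguments keep their signs on experiments near $\omega$, including in their sub-experiments. Induction over the gates gives $\Psi=\Psi'=0$ there. ∎

## 8 Unidentifiable Proof for Few or Noisy Queries

Theorem 3 assumes exact responses. We now find the cost of identification for linear TGNNs under the plain rule.

**The Task.** Fix a time $1\le t<T$, a neighbor $v$ of $r$, and features $X$ with entries in $[-1,1]$ and $x=1$. The unknown model is linear, has $L\ge1$ layers, and may have any width.

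Let $Y^*(\Phi)$ be its response to $X$ on the unperturbed graph when $H_v^{(t)}$ is taken from the run on $-X$. By linearity, this interchange negates $H_v^{(t)}$. Half the difference between the ordinary response and $Y^*$ is thus the contribution of that memory. Put
$$m=\min(t,T-t),\qquad \Gamma=C_L(3)^m=\left(\frac{(3+2\sqrt2)^L+(3-2\sqrt2)^L}{2}\right)^{m},$$
where $C_L(\cos\theta)=\cos L\theta$.

**The Queries.** Let $I$ be the shorter of $\{1,\dots,t\}$ and $\{t+1,\dots,T\}$, or either one if they have equal length. Negate the features of $v$ at the steps in $I$. In the $i$-th step of $I$, give all edges at $v$ the weight $\lambda_i$. Leave all other weights equal to 1. Call the response $p(\lambda_1,\dots,\lambda_m)$.

**Lemma 5.** *The function $p$ is a polynomial of degree at most $L$ in each variable, and $Y^*(\Phi)=p(-1,\dots,-1)$.* (Proof in Appx. F.)

**The Models.** For a polynomial $q(u_1,\dots,u_m)$ of degree at most $L$ in each variable, let $\Phi_q$ be the shuttle model obtained by substituting
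$$u_i=s_{t+1-i}\,s_{t+i}.$$
It has $L$ layers, and on every query its response is $x\,q(u)$ with $u\in[0,1]^m$. By (1), the copies stored at $v$ at time $t$ correspond to the monomials of odd total degree in $q$. Therefore
$$Y^*(\Phi_q)=q(-1,\dots,-1).\tag{4}$$

**Unidentifiable Proof.**

**Theorem 5.** *Allow adaptive queries with features in $[-1,1]$, masks in $[0,1]^E$ and any number of switches.*

1. *With exact responses, $mL+1$ queries with at most one switch each determine $Y^*$. Every deterministic explainer that makes at most $mL$ queries has unbounded worst-case error.*
2. *If each response has an adversarial error of magnitude at most $\eta$, the minimax error in estimating $Y^*$ is exactly $\eta\Gamma$. It is attained with $(L+1)^m$ queries. The lower bound allows unlimited queries, and it holds in expectation for randomized explainers.*

*Proof.* (1) The polynomial $p(\lambda,\dots,\lambda)$ has degree at most $mL$. Interpolate it at $mL+1$ points of $[0,1]$ and evaluate it at $-1$.

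For the lower bound, answer every query with zero. Divide the queries into $m$ groups of size at most $L$. For each query in group $i$, let $c\in[0,1]$ be its value of $u_i$, and form the factor $u_i-c$. Let $q$ be the product of all these factors. Every multiple of $q$ gives a model consistent with the answers. Since $q(-1,\dots,-1)\ne0$, equation (4) shows that $Y^*$ can be any real number.

(2) Let $\ell_0,\dots,\ell_L$ be the Lagrange basis for the points $(1+\cos(j\pi/L))/2$. The numbers $\ell_j(-1)$ alternate in sign. The values of $C_L(2\lambda-1)$ at these points are $(-1)^j$. Interpolating this polynomial at $-1$ gives
$$\sum_{j=0}^L|\ell_j(-1)|=|C_L(-3)|=C_L(3).$$
Query $p$ on the product grid and evaluate the interpolant at $(-1,\dots,-1)$. By Lemma 5, the error is at most $\eta\Gamma$.

For the lower bound, let $q=\prod_{i=1}^m C_L(2u_i-1)$. Since $|q|\le1$ on $[0,1]^m$, zero is a valid noisy answer to every query for both $\Phi_{\eta q}$ and $\Phi_{-\eta q}$. By (4), their targets differ by $2\eta\Gamma$. Any estimate has expected error at least $\eta\Gamma$ for one of them. ∎

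The difficulty persists for models with nonnegative weights and responses of ordinary size. The roots of $C_L(2u-1)$ are positive, so its coefficients alternate in sign. The last polynomial $q$ can therefore be written as $\pm(q_0-q_1)$, where $q_0$ and $q_1$ have nonnegative coefficients and contain the even and odd total degrees, respectively. At $u=(1,\dots,1)$, their sum is $\Gamma$ and their difference is $\pm1$.

Consider $\Phi_{2q_0/\Gamma}$ and $\Phi_{2q_1/\Gamma}$. On the unperturbed graph they output $(1\pm1/\Gamma)x$, so both solve the task of remembering $x$. At time $t$, the first stores everything at $r$ and the second stores everything at $v$. Their responses to every allowed query differ by at most $2/\Gamma$. For $L=2$, $T=12$ and $t=6$, this is $2/17^6<10^{-7}$.

## 9 Discussion and Conclusion

The impossibility found by Vu and Thai survives temporal perturbation when the explainer has too few switches or finitely many weights. For smooth TGNNs with exact responses, it holds in no other class $\mathcal G(\Lambda,k)$. Under noise, it returns at an exponentially small noise level.

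**Can the product rule be dropped?** No. The shuttle model $\Phi[s_1s_2]$ stores only at $v$. Without the rule, $r$ could obtain $s_t$ by receiving the constant 1 from $v$. It could then compute $s_1x$, store it, and multiply it by $s_2$. The two models agree on every input and have different memory nodes. The same example applies if a weighted message may be a function of the receiver's state. Our positive results therefore do not cover general attention layers.

**Can Theorem 4 be made global?** No. Let $x^+=\max(x,0)$. Store $H_r=x^+$ and $H_v=s_1x^+$, and respond with
$$\max(s_2H_v-H_r-1,\,0).$$
Since $0\le s_t\le1$, this model agrees with the zero model on all ordinary inputs. On the unperturbed graph, its response becomes positive when $H_v$ comes from a large $x$ and $H_r$ comes from $x=0$.

**Is the whole Transparent Model recovered?** No. We determine the effect of the memories on the prediction. Vu and Thai's Transparent Model also records dependencies within a step, and messages that never affect the output. Our positive results make no claim about those. For nonlinear networks, they also give no efficient algorithm.

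**What does this imply for the design of explainers?** An explainer that aims to locate memory should attenuate edges and switch the mask at the time of interest. For linear models, Lemma 5 gives an explicit procedure. Its worst-case precision requirement grows linearly in $L\min(t,T-t)$ bits, and Theorem 5 shows that no other use of these perturbations avoids this growth.

# Technical Appendix

Appendices A–D prove the four lemmas behind Theorem 3. Appendix E proves Corollary 2, and Appendix F proves Lemma 5.

## A Proof of Lemma 1

Under the plain rule, $R$ is the polynomial ring in the edge weights. Give $a_{uw}$ the degree $e_u+e_w$.

Now consider the normalized rule. Since $G$ is connected and has at least three nodes, distinct nodes have distinct nonempty sets of incident edges. The $d_u$ are therefore pairwise nonproportional irreducible polynomials. By unique factorization, no nonempty product of distinct $d_u$ is a square in $\mathbb R(a)$.

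By Kummer theory (Lang 2002, Ch. VI, §8), adjoining their square roots gives an extension of degree $2^{|V|}$. Thus the functions
$$\rho_g=\prod_{u:\,g_u=1}\sqrt{d_u},\qquad g\in\mathbb F_2^V,$$
are linearly independent over $\mathbb R(a)$.

Set $R_g=R\cap\mathbb R(a)\rho_g$. The sum of these spaces is direct, and $R_gR_{g'}\subseteq R_{g+g'}$. Each generator
$$S_{uw}=\frac{(I+A(a))_{uw}}{\sqrt{d_ud_w}}$$
lies in $R_{e_u+e_w}$. Hence the sum is all of $R$. ∎

## B Proof of Lemma 2

We use two published results.

**Ax's theorem** (Ax 1971, Theorem 3). *Let $F\supseteq\mathbb C$ be a field with derivations $D_1,\dots,D_n$ whose common field of constants is $\mathbb C$. Suppose $y_j\in F$ and $w_j\in F^\times$, for $1\le j\le p$, satisfy $D_iw_j=w_jD_iy_j$. If the $y_j$ are linearly independent over $\mathbb Q$ modulo $\mathbb C$, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,w)\ge p+\operatorname{rank}(D_iy_j).$$

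**Linear disjointness** (Lang 2002, Ch. VIII, §4). *Two extensions of an algebraically closed field that lie in a common field and are algebraically independent over the base are linearly disjoint over it.*

Let $\omega_1,\dots,\omega_n$ be the scalar coordinates of $\Omega_J$. Take $F$ to be the fraction field of the complex-valued analytic functions on our connected neighborhood of $\Omega_J$. The derivations are the partial derivatives.

The additive group generated by the $z_j$, taken modulo constants, is finitely generated and torsion-free. Choose integer combinations $\xi_1,\dots,\xi_d$ of the $z_j$ that represent a basis. Then
$$\mathcal K=\mathbb C(e^{\xi_1},\dots,e^{\xi_d}).$$
Every signal is a polynomial in the features, the entries of the matrices $S(a_l)$, and the values $\sigma(z_j)\in\mathcal K$. So every $\xi_j$ is algebraic over $\mathcal K(\omega)$.

Choose nonzero reals $\theta_1,\dots,\theta_n$ successively so that
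$$\xi_1,\dots,\xi_d,\ \theta_1\omega_1,\dots,\theta_n\omega_n$$
are linearly independent over $\mathbb Q$ modulo constants. Each choice excludes only countably many values. The Jacobian of this list has rank $n$. By Ax's theorem, the list and its exponentials generate a field of transcendence degree at least $d+2n$.

That field is algebraic over the field generated by the $d+2n$ elements
$$e^{\xi_1},\dots,e^{\xi_d},\qquad \omega_1,\dots,\omega_n,\qquad e^{\theta_1\omega_1},\dots,e^{\theta_n\omega_n}.$$
These elements are consequently algebraically independent over $\mathbb C$.

In claim 2, the functions $e^{\zeta_j}$ are nonzero constant multiples of distinct Laurent monomials in $e^{\xi_1},\dots,e^{\xi_d}$. They are therefore linearly independent.

For claim 1, we have shown that the features and edge weights are algebraically independent over $\mathcal K$. This settles the plain rule.

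For the normalized rule, let $F_l$ be the field generated over $\mathbb C$ by the entries of $S(a_l)$. It lies in an algebraic extension of $\mathbb C(a_l)$. It is thus algebraically independent over $\mathbb C$ from the compositum of $\mathcal K(X)$ and the other $F_{l'}$, and so linearly disjoint from it. The real functions in $B$ are linearly independent over $\mathbb C$. Applying disjointness for each $l$ in turn shows that the products $\prod_l b_l(a_l)$ are linearly independent over $\mathcal K(X)$. Finally, the monomials $X^\mu$ are linearly independent over $\mathcal K$. ∎

## C Proof of Lemma 3

First consider a product gate at node $w$ in phase $j$. Trace its arguments backwards, stopping at constants, inputs and sigmoid gates. By the product rule, this meets no message gate, so it never leaves $w$. Hence the product belongs to $\mathcal A_{w,j}$.

Now expand $z$ backwards through affine, message and store gates. Stop at constants, inputs, sigmoid gates and product gates. This writes $z$ as a finite sum over circuit paths.

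Consider a path that starts at node $w$ in phase $j$, with starting value $c\in\mathcal A_{w,j}$. For $j<l\le i$, let $v_l$ be the node at which the path is stored at time $t_l$. Put $v_l=w$ for $l\le j$, and $v_{i+1}=u$. Define $\varepsilon_i=\varepsilon$ and $\varepsilon_{l-1}=\varepsilon_l|v_l$.

By the definition of an experiment, the path contributes a constant multiple of
$$c(\varepsilon_j)\prod_{l=0}^i f_l\big(a(\varepsilon_l)\big).$$
Here $f_l$ is the product of its message weights in phase $l$, with $f_l=1$ for $l<j$. By Lemma 1, $f_l\in R_{e_{v_l}+e_{v_{l+1}}}$.

Expand each $f_l$ in the basis $B$. Every resulting tuple $b$ is a route with these same nodes, so $\varepsilon_l=\varepsilon_l^b$. Also $h(b)\ge j$. Since $b_l=1$ for $l<h(b)$, we have $v_0=\dots=v_{h(b)}=w$. Convention (2) then gives
$$c(\varepsilon_j)=c\big(\varepsilon^b_{h(b)}\big),$$
where $c$ on the right is regarded as an element of $\mathcal A_{w,h(b)}$. Collecting the terms with the same $b$ gives (3). ∎

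## D Proof of Lemma 4

The *depth* of a signal is the largest number of sigmoid gates on a path ending at it, counting the signal itself. We use induction on depth, over all smooth TGNNs simultaneously.

Let $z$ have depth $\delta$ and vanish on the diagonal. In expansion (3), write
$$c_b=\sum_\mu X^\mu Q_{b,\mu}.$$
The $X^\mu$ are distinct monomials in the features of the route's first node, and each $Q_{b,\mu}$ is a polynomial in sigmoid gates at that node. On the diagonal, (3) becomes
$$0=\sum_{b,\mu}Q_{b,\mu}\,X^\mu\prod_l b_l(a_l),\qquad Q_{b,\mu}\in\mathcal K.$$
By Lemma 2(1), every $Q_{b,\mu}$ vanishes on the diagonal.

It suffices to show that each $Q_{b,\mu}$ vanishes on all experiments of level $h(b)$. Fix one such polynomial $Q$, with node $w$ and level $h$. If $\delta=0$, then $Q$ is a constant and we are done.

Otherwise, let $y=(y_1,\dots,y_p)$ be the arguments of the sigmoid gates in $Q$, evaluated on level-$h$ experiments by (2). They are all signals at $w$ of depth less than $\delta$. Clearing denominators gives an integer $\nu\ge0$ and finitely many real coefficients $\gamma_n$, with $n\in\mathbb Z^p_{\ge0}$, such that
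$$Q\cdot\prod_{j=1}^p(1+e^{y_j})^{\nu}=\sum_n\gamma_ne^{n\cdot y}\tag{5}$$
on all level-$h$ experiments.

Call $n$ and $n'$ equivalent if $(n-n')\cdot y$ is constant on the diagonal. In each class choose a representative $n_0$, and let $\kappa_n$ be the constant value of $(n-n_0)\cdot y$ there. The left side of (5) vanishes on the diagonal. So Lemma 2(2) gives, for every class,
$$\sum_{n\text{ in the class}}\gamma_ne^{\kappa_n}=0.\tag{6}$$

Enlarge the network by adding store gates that carry every $y_j$, at node $w$, to the last step of phase $h$. Add affine gates there that compute
$$(n-n_0)\cdot y-\kappa_n .$$
The enlarged network is a smooth TGNN, and its old signals are unchanged on every experiment. Each new affine signal has depth less than $\delta$ and vanishes on the diagonal. By the induction hypothesis, it vanishes on all level-$h$ experiments.

On every such experiment, a class therefore contributes
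$$e^{n_0\cdot y}\sum_{n\text{ in the class}}\gamma_ne^{\kappa_n}$$
to the right side of (5). This is zero by (6). The factor multiplying $Q$ in (5) is positive, so $Q=0$. ∎

## E Proof of Corollary 2

(1) By Theorem 3, all the models in question have the same set $M_t$. A node with empty memory cannot belong to this set.

Conversely, fix one level-0 experiment. At each node outside $M_t(\Phi)$, replace the store gates that read $H^{(t)}$ by their constant values in that experiment. This amounts to changing the histories of those nodes one at a time. By the definition of $M_t$, none of these changes affects the response.

(2) Let $f(\theta,\omega)=\Phi_\theta(\omega)-\Phi(\omega)$, with $\theta\in\mathbb R^N$. This function is jointly analytic. Suppose $f(\theta,\cdot)$ is not identically zero but vanishes at $\omega^0,\dots,\omega^N$.

For each $i$, it vanishes to finite order at $\omega^i$. Hence some partial derivative $f_i$ with respect to $\omega$, possibly of order zero, satisfies
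$$f_i(\theta,\omega^i)=0,\qquad \nabla_\omega f_i(\theta,\omega^i)\ne0.$$

For each of the countably many choices of derivatives, these conditions define a submanifold of codimension $N+1$ in the variables $(\theta,\omega^0,\dots,\omega^N)$. Its dimension is one less than that of the space of samples, so its projection to that space is null.

Almost surely, then, every matching $\Phi_\theta$ agrees with $\Phi$ on all of $\Omega_J$. Theorem 3 applies. ∎

## F Proof of Lemma 5

The response of a linear TGNN is a sum over circuit paths. A path starts at a feature of some node $u$ at some time $\tau$, and it ends at $(r,T)$. Its contribution is a constant times that feature times the weights of the edges it crosses. It crosses at most $L$ edges per step, which gives the degree bound.

The target $Y^*$ negates exactly the paths stored at $v$ at time $t$. In $p(-1,\dots,-1)$, a path receives one minus sign for each crossing of an edge at $v$ during $I$. It receives one more if $u=v$ and $\tau\in I$. Each such crossing changes whether the path is at $v$.

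Suppose $I=\{1,\dots,t\}$. A path with $\tau>t$ receives no signs. A path with $\tau\le t$ receives an odd number exactly when it is stored at $v$ at time $t$.

Suppose $I=\{t+1,\dots,T\}$. Every path ends at $r\ne v$. So a path with $\tau>t$ receives an even number of signs. A path with $\tau\le t$ receives an odd number exactly when it is stored at $v$ at time $t$.

In both cases, $p(-1,\dots,-1)=Y^*(\Phi)$. ∎
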